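# Finding Finitely Many Ordered Objectives for a Given Concurrent Game: A Dichotomy for Ferrers Classes of Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guelev extended CTL\* by two operators which compare sets of plays according to a player's preference. We ask whether the players of a given finite game can be supplied with finitely many ordered objectives that make a given formula true. We settle the decidability of this problem for every class of partial orders defined by $(m,n)$-Ferrers conditions. For weak orders and for interval orders it is 2EXPTIME-complete. The objectives can then be chosen $\omega$-regular, and triply exponentially many are sufficient and sometimes necessary. For every other such class, including semiorders and arbitrary partial orders, the problem is undecidable on a fixed one-player game, whether or not the objectives must be LTL-definable. In these cases the number of objectives needed has no computable bound.

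**keywords:** preference, ordered objectives, concurrent games, interval orders, semiorders, undecidability.

## Introduction

Algorithms for games with ordered objectives normally receive the objectives and their order as input [BBMU12]. The logic of [Gue20] allows preferences to be described instead. It extends CTL\* by a temporal form of Von Wright's operator [vW63], where $\alpha<_i\beta$ says that, for player $i$, every $\alpha$-continuation of the current play is worse than every $\beta$-continuation. A second operator, $\alpha\not\ll_i\beta$, says that no $\alpha$-continuation is worse than a $\beta$-continuation. Under temporal operators, these comparisons constrain a player's attitude after infinitely many histories without naming the player's objectives.

Two settings are treated in [Gue20]. In the first, finitely many ordered objectives are supplied and the operators are eliminated; [Gue25] carries this elimination over to a logic with strategy contexts. The second is satisfiability, where neither the game nor the objectives are supplied.

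In this paper we study the case in which the game is known and the objectives are not. *Is there a finite system of ordered objectives which makes a given description true in a given game, and how many objectives does it take?* This is a temporal form of the rationalisability question from the theory of revealed preference [Ric66]. The closest work known to us is [RF25], where preference automata are inferred from finitely many comparisons between finite words, and finding one of a prescribed size is shown to be NP-complete.

The answer depends on the kind of order, and it alternates along the classical hierarchy

$$\text{weak orders}\subset\text{semiorders}\subset\text{interval orders}\subset\text{partial orders}.$$

The problem is 2EXPTIME-complete for the first and the third class. It is undecidable for the second class and for the fourth, which is the one used in [Gue20]. All four are defined by $(m,n)$-Ferrers conditions [Özt08, GW14], and we show that no further class of this kind gives a decidable problem. The negative results hold for LTL-definable objectives too. The positive results produce $\omega$-regular objectives, which need not be LTL-definable in the vocabulary of the game.

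Undecidability has two separate causes. In an arbitrary partial order, the witnesses of negated $\not\ll$-formulas can be forced to match two stretches of time element by element. Under the Ferrers conditions concerned, the order itself counts. In an interval order, by contrast, four extreme plays determine how a set of plays compares with any other set.

## 1 Preliminaries

**Concurrent Game Models** A CGM $M=\langle W,w_I,\langle Act_i:i\in\Sigma\rangle,o,V\rangle$ for a set of players $\Sigma$ has states $W$, an initial state $w_I$, sets of actions $Act_i$, an outcome function $o:W\times\prod_iAct_i\to W$ and a valuation $V$. Our CGMs are finite. State $w'$ is a *successor* of $w$ if $w'=o(w,\mathbf a)$ for some $\mathbf a$. *Plays* are sequences of successive states which start at $w_I$. We write $x^k$ for the state at position $k\ge0$ of $x$, and $R^{\inf}(v)$ for the set of the infinite continuations of a finite play $v$.

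**Preferences and objectives** A *preference* is a strict partial order on $R^{\inf}(w_I)$, with $x<y$ meaning that $y$ is better. Two plays are *indiscernible* if the same plays are above them and the same plays are below them. The indiscernibility classes are the *objectives*. The members of a chain belong to different objectives.

**CTL\* with preference** State formulas $\varphi$ and path formulas $\psi$ have the syntax

$$\varphi::=\bot\mid p\mid\varphi\Rightarrow\varphi\mid\exists\psi\mid\alpha<_i\beta\mid\alpha\not\ll_i\beta\qquad \psi::=\varphi\mid\psi\Rightarrow\psi\mid\bigcirc\psi\mid\psi\,\mathsf U\,\psi\mid\ominus\psi\mid\psi\,\mathsf S\,\psi,$$

where $\alpha,\beta$ are formulas of LTL with past (PLTL). State formulas are evaluated at finite plays $v$. The formula $\exists\psi$ holds if some $x\in R^{\inf}(v)$ satisfies $\psi$ at position $|v|-1$. Let $\|\alpha\|_v$ consist of the $x\in R^{\inf}(v)$ which satisfy $\alpha$ at the next position, $|v|$. Given preferences $<_i$, $i\in\Sigma$, the clauses of [Gue20] are

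$$\begin{aligned}v&\models\alpha<_i\beta&&\text{iff}&&x<_iy\text{ for all }\langle x,y\rangle\in\|\alpha\|_v\times\|\beta\|_v,\\ v&\models\alpha\not\ll_i\beta&&\text{iff}&&x<_iy\text{ for no }\langle x,y\rangle\in\|\alpha\|_v\times\|\beta\|_v.\end{aligned}$$

We omit $i$ if there is one player.

**Ferrers classes** Let $m\ge n\ge1$ and $m\ge2$. A strict partial order is *$(m,n)$-Ferrers* if

$$x_1<\dots<x_m\ \text{ and }\ y_1<\dots<y_n\quad\text{imply}\quad x_1<y_n\ \text{ or }\ y_1<x_m.\tag{1}$$

Equivalently, it has no two chains of $m$ and $n$ elements which are *unrelated*, that is, disjoint and with no comparabilities between them. The condition weakens as $m$ and $n$ grow.

For a set $F$ of such pairs, the *Ferrers class* $\mathcal K_F$ consists of the orders which satisfy (1) for all $(m,n)\in F$. The sets $\{(2,1)\}$, $\{(2,2),(3,1)\}$, $\{(2,2)\}$ and $\emptyset$ give the weak orders, the semiorders, the interval orders and all partial orders, respectively. Ferrers classes are closed under ordinal sums $Q\oplus Q'$, in which all of $Q$ lies below all of $Q'$. By (1), they are also closed under *pull-backs*, where $x<y$ is defined as $f(x)<f(y)$ for a map $f$ into an order from the class.

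**Results used** We rely on the following theorems.

- Every first-order sentence about $\langle\omega,<\rangle$ with unary predicates is effectively equivalent to a PLTL formula evaluated at $0$ [Kam68].
- There are positive integers $d,p_0,\dots,p_{d-1}$ such that $g(c)\mathrel{\hat=}p_{c\bmod d}\,c/d$ maps positive integers to positive integers, and the recursively enumerable set $H\mathrel{\hat=}\{c\ge2:g^k(c)=1\text{ for some }k\}$ is undecidable [Con72].
- A finite order is an interval order iff its elements can be given real intervals $[l(x),r(x)]$ so that $x<y$ iff $r(x)<l(y)$ [Fis70]. The weak orders are those which admit $l=r$.
- A nondeterministic Büchi automaton with $s$ states has an equivalent deterministic parity automaton with $2^{O(s\log s)}$ states and $O(s)$ priorities [Pit07]. Parity games with $Z$ positions and $k$ priorities are positionally determined and solvable in time $Z^{O(k)}$ [Zie98].
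- Every non-empty set of finitely labelled trees of fixed finite degree which is definable in monadic second-order logic (MSO) contains a regular tree [Rab72].

## 2 Ordered Objectives for a Given Game

**Definition 1** Let $\mathcal K$ be a Ferrers class. A *$\mathcal K$-solution* of a state formula $\varphi$ on a CGM $M$ is a tuple of preferences from $\mathcal K$, one per player, under which $w_I\models\varphi$. It is *finite* if every player has finitely many objectives. A finite solution is *regular* if the objectives are $\omega$-regular subsets of $W^\omega$, and an *LTL solution* if they are LTL-definable.

**Example 2** Consider $\forall\Box(\exists\bigcirc p\wedge\exists\bigcirc\neg p\wedge(p<\neg p))$. On the game with a $p$-state, a $\neg p$-state and all transitions, the lexicographic order is a solution. However, there is no finite solution on any game. Take a play with $\neg p$ at all positive positions, and let $x_k$ leave it through a $p$-state after position $k$. Then $x_0<x_1<\cdots$.

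Thus finiteness is a real restriction, and the reduction to finitely many objectives announced in Section 7 of [Gue20] fails for the semantics stated there. We use only the definitions from that paper.

**Theorem 3 (dichotomy)** *Let $\mathcal K$ be a Ferrers class.*

1. *Let $\mathcal K$ be the class of weak orders or that of interval orders. Deciding whether $\varphi$ has a finite $\mathcal K$-solution on $M$ is 2EXPTIME-complete, and takes polynomial time for fixed $\varphi$. If there is a finite solution, then there is a regular one with at most $2^{(|W|+1)^{2^{O(|\varphi|)}}}$ objectives per player. Some finitely solvable instances of size polynomial in $n$ require $2^{2^{2^n}}$ objectives.*
2. *For every other $\mathcal K$ there is a one-player CGM on which it is undecidable whether a given formula has a finite $\mathcal K$-solution. The same holds for LTL solutions, regular solutions and unrestricted solutions. No computable function of $|\varphi|$ bounds the least number of objectives in a solution, even for formulas which have an LTL solution.*

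Part 2 is proved in Sections 3–5, and part 1 in Sections 6 and 7.

## 3 Encoding Iteration in a Stopping Game

**The game** Let $S$ be a finite set of *sorts*. The one-player CGM $M_S$ has the states $\{go\}\cup S$, which also serve as its actions and its atomic propositions. Each proposition holds at its own state only. We put $w_I=go$, $o(go,a)=a$ and $o(s,a)=s$ for $s\in S$. The infinite plays are $go^\omega$ and the *exits* $s_t\mathrel{\hat=}go^{t+1}s^\omega$, of sort $s$ and *time* $t\ge0$.

At the finite play $go^{t+1}$, the operands $s$, $go\wedge\bigcirc s$, $\Diamond s$ and $go\wedge\bigcirc go\wedge\Diamond s$ define the sets

$$\{s_t\},\qquad\{s_{t+1}\},\qquad\{s_{t'}:t'\ge t\},\qquad\{s_{t'}:t'\ge t+2\}.$$

For any two such sets, state formulas can say that $<$ holds for all, for none, or for some of the pairs. We regard these formulas as predicates of $t$. By Kamp's theorem, every first-order sentence in these predicates is effectively equivalent to a formula $\exists(\Box go\wedge\psi)$. Therefore we give our formulas by first-order descriptions.

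**Schedules and tests** A *schedule* is a sequence $c_0,\dots,c_k$ of positive integers with $k\ge1$ and $c_k=1$. It cuts an initial segment of time into consecutive blocks $B_0,\dots,B_k$ of these lengths.

For $j<k$, *test* $j$ is a chronologically ordered list of *units*. It has $p_{c_j\bmod d}$ *left* units at each time in $B_j$, followed by $d$ *right* units at each time in $B_{j+1}$. The totals are

$$a_j\mathrel{\hat=}p_{c_j\bmod d}\,c_j\qquad\text{and}\qquad b_j\mathrel{\hat=}d\,c_{j+1}.$$

The schedule is *balanced* if $a_j=b_j$, that is, $c_{j+1}=g(c_j)$, for all $j<k$. Hence $c\ge2$ is in $H$ iff some balanced schedule begins with $c$.

**Labels** The *label* of a time $t\in B_j$ records whether $t$ opens $B_j$, its offset in $B_j$ modulo $d$, the residue $c_j\bmod d$, and the parity of $j$. Times after $B_k$ have a blank label. The label sequences of the schedules which begin with $c$ are first-order definable, effectively in $c$.

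We write labels as bit vectors, the blank being zero, and store them in the preference. Each bit has its own sort $s$, there is a further sort $*$, and the bit is set at time $t$ iff $*_t<s_t$.

**Rows** A *row* of a test is a sequence of exits. It runs forwards or backwards through the left units, the right units, or both. It takes a fixed number of exits from the time of each unit, and this number may depend on the side. It may also have a fixed number of *extra* exits at the first and the last time of the test.

Each member of a row has a sort reserved for its role. The role consists of the parity of the test, the name of the row, and the member's place. The place is either the index of an extra exit, or the side of the unit together with the index of the unit within its time and that of the exit within its unit.

Consequently, a finite set $S$ independent of the schedule suffices, and no exit is used twice. Neighbours in a row have equal or consecutive times. Whether exits of given sorts and times are used, and whether they are neighbours, is first-order definable from the labels.

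We call a computable family of formulas $\varphi_c$, $c\ge2$, on one game $M_S$ *faithful for $\mathcal K$* if it has the following properties.

- **(F1)** If a balanced schedule begins with $c$, then $\varphi_c$ has an LTL $\mathcal K$-solution.
- **(F2)** Every $\mathcal K$-solution of $\varphi_c$ determines a balanced schedule which begins with $c$, and has more than $a_j$ objectives for each of its tests $j$.

For (F1), note that a preference has finitely many objectives, all LTL-definable, if for each sort all sufficiently late exits are indiscernible. The objectives are then boolean combinations of formulas $\Diamond s$ and $\bigcirc^ts$.

**Lemma 4** *If there is a faithful family for $\mathcal K$, then the conclusions of Theorem 3(2) hold for $\mathcal K$.*

**Proof:** For each of the four kinds of solution, $\varphi_c$ has one iff $c\in H$. Suppose that a bound $q$ on the number of objectives could be computed from $\varphi_c$. Since $c_j\le a_j$, we would have $c\in H$ iff the $g$-orbit of $c$ reaches $1$ without exceeding $q$. This is decidable, a contradiction. $\dashv$

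## 4 Arbitrary Partial Orders

We make the missing comparabilities among certain exits form a path. Transitivity then forces a sequence of existential witnesses to walk along this path.

**Proposition 5** *There is a faithful family for the class of all partial orders. The solutions in (F1) can be chosen to have no chains of more than four elements.*

**Proof:** A test with $a$ left and $b$ right units gets two rows, with four exits per unit. The *left row* $y_0,\dots,y_{4a}$ runs backwards through the left units and ends with one extra exit. The *right row* $z_0,\dots,z_{4b}$ runs forwards through the right units and ends with one extra exit.

The extra exits $y_{4a}$ and $z_{4b}$ have *colour* $4$. Every other $y_k$ or $z_k$ has colour $k\bmod4$. Colour depends only on the sort, so we extend it to unused exits. A *$z$-exit* is any exit, used or not, of a sort reserved for right rows.

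The formula $\varphi_c$ says that the labels describe a schedule which begins with $c$, and that the following hold.

- **(R1)** Every $z$-exit of even colour is below every $z$-exit of odd colour, unless they are neighbours in a right row.
- **(R2)** In every test, $y_0<z_0$. Moreover, for each $y_k$ there is a $z$-exit of the same colour, and of the same or a later time, which is above $y_k$ if $k$ is even and below $y_k$ if $k$ is odd.
- **(R3)** In every test, $y_k\not<y_l$ whenever $k$ is even and $|k-l|=1$.

These conditions are expressible as explained in Section 3. In particular, the exception in (R1) concerns only exits whose times differ by at most $1$.

To prove (F2), fix a solution and a test. Choose witnesses $f(k)$ for (R2), with $f(0)=z_0$. Let $k$ be even and $|k-l|=1$. If $f(k)<f(l)$, then

$$y_k<f(k)<f(l)<y_l,$$

which contradicts (R3). So $f(k)\not<f(l)$. By (R1), $f(k)$ and $f(l)$ are neighbours in a right row.

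It follows by induction that $f(k)=z_k$ for $k\le4\min(a,b)$. Indeed, $f(k+1)$ is a neighbour of $z_k$ whose colour is congruent to $k+1$ modulo $4$, and this excludes $z_{k-1}$. For $k=4\min(a,b)$, the exits $y_k$ and $z_k$ have the same colour, and one of them has colour $4$. Hence $a=b$.

Furthermore, for even $k$ and odd $l$ we now have $z_k<z_l$ iff $|k-l|\ne1$. Therefore $z_0,z_2,\dots,z_{4a}$ belong to $2a+1$ different objectives.

To prove (F1), take a balanced schedule. Let $<$ be the transitive closure of the following pairs:

- the pairs required by (R1);
- in each test, $y_k<z_k$ for even $k$ and $z_k<y_k$ for odd $k$;
- the pairs $*_t<s_t$ for the label bits which are set.

The label pairs form chains of two elements among exits of separate sorts. Every other pair leads from one of four layers to the next: the $y_k$ with even $k$, the $z$-exits of even colour, the $z$-exits of odd colour, and the $y_k$ with odd $k$. So $<$ is a strict partial order whose chains have at most four elements.

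Conditions (R1) and (R2) hold by construction. For even $k$ and odd $l$ in one test, $y_k<y_l$ holds only if $z_k<z_l$ is required by (R1). This gives (R3). After the last block, exits of the same sort are indiscernible. $\dashv$

## 5 Semiorders and the Remaining Ferrers Classes

Let $F\ne\emptyset$. Choose $(m,n)\in F$ with the least $n$ and, subject to that, the least $m$. Then every order which is both $(m,n)$-Ferrers and $(n+1,n+1)$-Ferrers belongs to $\mathcal K_F$. If $m=2$, then $\mathcal K_F$ is the class of weak orders or that of interval orders. In this section we assume $m\ge3$.

**Counting along cycles** Write $xPy$ for $x<y$, and $xNy$ for $y\not<x$. Words over $\{P,N\}$ denote compositions of relations, from left to right. Let

$$h\mathrel{\hat=}m-2,\qquad A\mathrel{\hat=}P^h,\qquad D\mathrel{\hat=}NP^{n-1}.$$

An *$(a,b)$-loop* is a sequence $x_0,\dots,x_L$ such that $x_L<x_0$ and consecutive members are related by the successive letters of $A^aD^{b+1}N$.

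**Lemma 6** *If an order from $\mathcal K_F$ has an $(a,b)$-loop, then $a\le b$. For every $a\ge1$, some finite order from $\mathcal K_F$ has an $(a,a)$-loop.*

**Proof:** Condition (1) says that $PAD=P^{m-1}NP^{n-1}\subseteq P$. If $a\ge b+1$, then $b+1$ applications give

$$PA^aD^{b+1}\subseteq PA^{a-b-1}\subseteq P.$$

A loop would yield $x_L\,PN\,x_L$, that is, both $x_L<y$ and $x_L\not<y$ for some $y$. This proves the first claim.

For the second claim, take a chain $e_0<\dots<e_{ah+1}$ and further disjoint chains $Y_0,\dots,Y_a$ of $n$ elements each. Let $u_j$ and $v_j$ be the least and the greatest element of $Y_j$. Add the pairs

$$e_i<v_j\ \text{ for }i<jh,\qquad u_j<e_i\ \text{ for }i>(j+1)h,\qquad u_j<v_k\ \text{ for }k\ge j+2.$$

If $n\ge3$, add the pairs $u_{j+1}<v_j$ too.

List $e_1,\dots,e_{ah+1}$, then each of $Y_a,\dots,Y_0$ in increasing order, and then $e_0$. This is an $(a,a)$-loop, because $u_a\not<e_{ah+1}$, $u_{j-1}\not<v_j$ and $e_0\not<v_0$. It remains to show that we have defined an order from $\mathcal K_F$.

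Let $n=1$. Then the relation is the interval order given by $e_i\mapsto[i,i]$ and $u_j\mapsto[jh,(j+1)h]$. The endpoints are integers, and each interval contains at most $m-1$ integers. Hence no interval meets $m$ pairwise disjoint ones. So the order is $(m,1)$-Ferrers and $(2,2)$-Ferrers.

Let $n\ge2$. The $u_j$ are minimal, the $v_j$ are maximal, and the inner elements of $Y_j$ are comparable only within $Y_j$. The only non-trivial case of transitivity is $u_j<e_i<v_k$, and this implies $k\ge j+2$. A chain with at least three elements and no $e_i$ lies within some $Y_j$. Thus every chain of $n+1$ elements contains some $e_i$, and the order is $(n+1,n+1)$-Ferrers.

Suppose that there are unrelated chains of $m$ and $n$ elements. At most one of them contains an $e_i$. We claim that one of them is some $Y_j$, while the other has $m$ elements and contains an $e_i$.

- If $n\ge3$, either chain must equal some $Y_j$ unless it contains an $e_i$, and no two of the $Y_j$ are unrelated. The claim follows.
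- If $n=2$, the longer chain contains some $e_i$. The shorter one is $\{u_j,v_k\}$ with $k=j$ or $k\ge j+2$. Their being unrelated gives $kh\le i\le(j+1)h$, whence $k=j$.

Let $C$ be the chain which is unrelated to $Y_j$. Its members $e_i$ satisfy $jh\le i\le(j+1)h$. Apart from these, it can contain only one $u_k$ and one $v_l$. If $u_k\in C$, then $k<j$, and $u_k\not<v_j$ forces $k=j-1$. This excludes the index $i=jh$. Symmetrically, $v_l\in C$ forces $l=j+1$ and excludes the index $i=(j+1)h$. Hence $|C|\le h+1<m$, a contradiction. $\dashv$

**Proposition 7** *There is a faithful family for $\mathcal K_F$ in which $\not\ll$ does not occur.*

**Proof:** A test with $a$ left and $b$ right units gets two rows.

- The *forward row* $x_0,\dots,x_L$ has one extra exit, then $h$ exits per left unit, then $n$ exits per right unit, and finally $n+1$ extra exits.
- The *backward row* $x'_0,\dots,x'_{L'}$ runs against time and is defined in the same way, with left and right exchanged.

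The formula $\varphi_c$ says that the labels describe a schedule which begins with $c$. For each test, with first time $t$, it also requires the following.

- Neighbours in the forward row are related by the letters of $A^aD^{b+1}N$, and those in the backward row by the letters of $A^bD^{a+1}N$.
- All exits of the sort of $x_L$ and of time at least $t$ are below $x_0$.
- All exits of the sort of $x'_0$ and of time at least $t$ are above $x'_{L'}$.

The letter between two neighbours is determined by their roles, and $x_0$ and $x'_{L'}$ have time $t$. So all this is expressible using the operator $<$ alone.

In a solution, the rows form an $(a,b)$-loop and a $(b,a)$-loop. By Lemma 6, $a=b$. The forward row begins with a chain of $ah+1$ plays. This proves (F2).

For (F1), take a balanced schedule $c_0,\dots,c_k$. Let $Q_j$ and $Q'_j$ be finite orders from $\mathcal K_F$ with $(a_j,a_j)$-loops. We map the plays into

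$$\{\bot\}\oplus Q_{k-1}\oplus\dots\oplus Q_0\oplus Q'_0\oplus\dots\oplus Q'_{k-1}\oplus\{\top\}.$$

The forward and the backward row of test $j$ go to the loops in $Q_j$ and $Q'_j$, respectively. The exits of the label bits which are set go to $\top$, and so do the unused exits of the sorts reserved for $x'_0$. All other plays go to $\bot$.

The pull-back is in $\mathcal K_F$, stores the labels, and meets the first requirement. Consider an exit mentioned in the second or the third requirement for test $j$. It cannot belong to an earlier test, because test $j-1$ has different sorts and the tests before that end before $t$. So it belongs to test $j$, belongs to a later test, or is unused. In each case its image is placed as required. After the last block, the map is constant on each sort. $\dashv$

Lemma 4 and Propositions 5 and 7 prove Theorem 3(2). The same formulas also limit what can be axiomatised. Here validity means truth at the initial state of every model considered.

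**Corollary 8** *Let $\mathcal K$ be as in Theorem 3(2). For some finite set of actions, validity over the one-player CGMs with these actions and preferences from $\mathcal K$ is not recursively enumerable. If $\mathcal K$ is not the class of all partial orders, this also holds with no restriction on the actions. Both claims hold with or without the requirement of finitely many LTL-definable objectives.*

**Proof:** Write the required non-comparisons in $\varphi_c$, that is, (R3) and the letters $N$, using $\not\ll$. Strengthen $\Box go$ to $\Box(go\wedge\bigwedge_{s\in S}\exists\bigcirc s)$. Add conjuncts saying that exactly one proposition from $\{go\}\cup S$ holds at every reachable state, and that each $s\in S$ stays true once it is true. If $c\in H$, the resulting formula has an LTL solution on $M_S$. It suffices to show that $c\in H$ whenever the formula has a model.

Let $\mathcal K=\mathcal K_F$ be as in this section. Fix the path $x$ whose existence is asserted. Choose $s_t$ to be any play which agrees with $x$ up to position $t$ and then enters an $s$-state. All the comparisons which the labels call for are universal, so they hold for the chosen plays. The proof of (F2) applies.

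For arbitrary partial orders, let there be $|S|+1$ actions. Then each state on $x$ has exactly one successor for each proposition. Let $s_t$ denote the non-empty set of the plays which leave $x$ for an $s$-state after position $t$. Conditions (R1) and (R3) now hold for all pairs of members, and (R2) holds for some pair. This is all that the derivation of $a=b$ in Proposition 5 needs. $\dashv$

**Related Work on Cycle Conditions** Semiorders go back to [Luc56, SS58]. Conditions which compare the numbers of preference steps and indifference steps on cycles are classical in their representation theory, and in that of interval orders with bounded lengths [Fis85]. The first claim of Lemma 6 and its case $n=1$ belong to that tradition.

## 6 Weak Orders and Interval Orders

Fix $M$ and $\varphi$. Players who do not occur in $\varphi$ can be given the empty preference, so we assume $1\le|\Sigma|\le|\varphi|$.

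An *interval* is a pair $\langle l,r\rangle$ of reals with $l\le r$. In the case of weak orders we require $l=r$ throughout. We put $\langle l,r\rangle\prec\langle l',r'\rangle$ iff $r<l'$. The preferences with finitely many objectives from the class considered are exactly the pull-backs of $\prec$ along maps with finite range.

The *box* of a finite non-empty set of intervals is $[\min l,\max l]\times[\min r,\max r]$. For two such sets $X$ and $Y$, all pairs are in $\prec$ iff $\max_Xr<\min_Yl$, and none is iff $\min_Xr\ge\max_Yl$. Thus both comparisons depend only on the boxes.

**Types and cells** Let $Cl$ consist of the subformulas of $\varphi$ and the formulas $\bigcirc\alpha$ for all operands $\alpha$ of comparisons in $\varphi$. Its *basic* members are the atomic propositions, the formulas $\exists\psi$ and the comparisons. *Types* are subsets of $Cl$.

Let $\lambda$ assign a set of basic formulas to each finite play. If we read basic formulas as atoms interpreted by $\lambda$, then all members of $Cl$ become PLTL formulas. Let $tp_\lambda(x,k)$ be the set of those which are true at position $k$ of $x$.

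The PLTL tableau [LPZ85] provides, in exponential time, a set of *initial* types and a relation $\to$ on types with the following property. A sequence $\tau_0\tau_1\ldots$ equals $tp_\lambda(x,0)\,tp_\lambda(x,1)\ldots$ iff

- the basic members of each $\tau_k$ form $\lambda(x^0\cdots x^k)$;
- $\tau_0$ is initial and $\tau_k\to\tau_{k+1}$ for all $k$;
- the sequence is *fair*: for each $\psi\,\mathsf U\,\chi\in Cl$, infinitely many $\tau_k$ contain $\chi$ or omit $\psi\,\mathsf U\,\chi$.

The *cell* $[v,\tau]$ is $\{x\in R^{\inf}(v):tp_\lambda(x,|v|-1)=\tau\}$. Splicing two type sequences shows that

$$[v,\tau]\ne\emptyset\ \text{ and }\ \tau\to\tau'\quad\text{imply}\quad[vw,\tau']\subseteq[v,\tau].\tag{2}$$

**Certificates** A *certificate* gives every finite play $v$ a set $\lambda(v)$ and a set $T(v)$ of types whose basic members form $\lambda(v)$. The *tokens* of $v$ are the triples $\langle\tau,i,e\rangle\in T(v)\times\Sigma\times\{1,2,3,4\}$. Each token is given an interval and a *pointer* $\langle w,\tau'\rangle$, where $vw$ is a play and $\tau\to\tau'$. Let $box_i(v,\tau)$ be the box of the four intervals for $\tau$ and $i$. We require the following.

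- **(C1)** The types in $T(w_I)$ are initial and contain $\varphi$. Each type in $T(vw)$ has a $\to$-predecessor in $T(v)$.
- **(C2)** If a token $\langle\tau,i,e\rangle$ of $v$ points to $\langle w,\tau'\rangle$, then $\langle\tau',i,e\rangle$ is a token of $vw$ with the same interval. Thus every token starts an infinite *thread* of tokens along a play.
- **(C3)** If $\tau\in T(v)$, $\tau'\in T(vw)$ and $\tau\to\tau'$, then $box_i(vw,\tau')\subseteq box_i(v,\tau)$.
- **(C4)** The atomic propositions in $\lambda(v)$ agree with $V$. A formula $\exists\psi$ is in $\lambda(v)$ iff some type in $T(v)$ contains $\psi$. A formula $\alpha<_i\beta$, resp. $\alpha\not\ll_i\beta$, is in $\lambda(v)$ iff $J\prec J'$ for all, resp. no, pairs $J,J'$ of intervals of $i$-tokens of $v$ whose types contain $\bigcirc\alpha$ and $\bigcirc\beta$, in this order.
- **(C5)** $tp_\lambda(x,k)\in T(x^0\cdots x^k)$ for all $x$ and $k$.
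- **(C6)** Every thread has a fair sequence of types. Two threads of the same player which run along the same play carry the same interval.

**Lemma 9** *If there is a finite solution, then there is a certificate which uses finitely many intervals. If some certificate uses $q$ intervals, then there is a regular solution with at most $q$ objectives per player.*

**Proof:** Let a finite solution be given by maps $J_i$ from plays to intervals, with finite ranges. Let $\lambda$ record the true basic formulas, and let $T(v)$ consist of the types with non-empty cells.

For the tokens $\langle\tau,i,e\rangle$, $e=1,\dots,4$, choose plays in $[v,\tau]$ at which $J_i$ attains the least $l$, the greatest $l$, the least $r$ and the greatest $r$, respectively. Do so by induction on $|v|$. By (2), a non-empty cell $[vw,\tau']$ is contained in a unique cell $[v,\tau]$. Whenever the play chosen for $\langle\tau,i,e\rangle$ lies in $[vw,\tau']$, keep it for $\langle\tau',i,e\rangle$; it is still extreme there.

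Give each token the interval of its play, and let it point to that play's next state and type. Every thread then follows one chosen play, which gives (C2) and (C6). Also, $box_i(v,\tau)$ is the box of $J_i([v,\tau])$. This gives (C4) and, by (2), (C3). Conditions (C1) and (C5) are immediate.

Conversely, take a certificate with $q$ intervals. The certificates over these intervals form an MSO-definable set of labelled trees, so we may assume that ours is regular.

By (C1), the types along a thread can be extended backwards to an initial type. By (C6) and the tableau property, they are the types of the play along which the thread runs. Together with (C5), this shows that $T(v)$ consists exactly of the types with non-empty cells.

If an $i$-thread runs along $x$, let $J_i(x)$ be its interval. This is unambiguous by (C6). Otherwise, let $J_i(x)$ be the lexicographically least interval which is carried by the token $\langle tp_\lambda(x,k),i,1\rangle$ of $x^0\cdots x^k$ for infinitely many $k$.

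In both cases $J_i(x)\in box_i(x^0\cdots x^k,tp_\lambda(x,k))$ for infinitely many $k$, and hence for all $k$ by (C3). On the other hand, the interval of every token is attained in its cell, by the play of its thread. Therefore the box of $J_i([v,\tau])$ is exactly $box_i(v,\tau)$.

Let $<_i$ be the pull-back of $\prec$ along $J_i$. The set $\|\alpha\|_v$ is the union of the cells $[v,\tau]$ with $\bigcirc\alpha\in\tau$. So (C4) and induction on formulas show that $\lambda$ records the true basic formulas. By (C1), $w_I\models\varphi$.

Since the certificate is regular, each condition $J_i(x)=J$ is MSO-definable on the word $x$, and hence $\omega$-regular. The objectives are unions of the sets so defined. $\dashv$

**Sketches** Next we forget the numbers and keep their local order. The *registers* of $v$ are the two endpoints of each of its tokens, and two more, $\mathsf{lo}$ and $\mathsf{hi}$. Their names come from a set of size $E=2^{O(|\varphi|)}$.

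A *sketch* is like a certificate, except that it gives $v$ a total preorder on the registers of $v$ and of its parent, if any, in place of the intervals. The preorders at $v$ and at its parent must agree on the parent's registers. The $\mathsf{lo}$ registers are least, the $\mathsf{hi}$ registers are greatest, and $\mathsf{lo}$ is strictly below $\mathsf{hi}$. The endpoints of each token satisfy $l\le r$, or $l=r$ for weak orders.

Conditions (C1)–(C6) are imposed on sketches too. They compare only registers at equal or consecutive finite plays, since the two threads in (C6) can be compared wherever both are present.

A *trail* is a sequence of registers, taken from successive prefixes of a play, which is non-decreasing throughout or non-increasing throughout. Sketches must satisfy one more condition.

- **(C7)** No trail has infinitely many strict steps.

A certificate with finitely many intervals yields a sketch, by taking constants below and above all endpoints for $\mathsf{lo}$ and $\mathsf{hi}$.

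**Lemma 10** *Given the successor relation of $M$, the existence of a sketch is decidable in time $(|W|+1)^{2^{O(|\varphi|)}}$. If there is a sketch, then there is one whose trails have at most $K=(|W|+1)^{2^{O(|\varphi|)}}$ strict steps each.*

**Proof:** Consider a game in which Builder announces the data for the current finite play, and Spoiler then extends that play by a state. There are $(|W|+1)^{2^{O(|\varphi|)}}$ possible announcements. The conditions on the preorders and (C1)–(C4) involve at most two consecutive announcements. We make them restrictions on the moves of Builder, who loses if she cannot move. She wins an infinite run if (C5)–(C7) hold along it. Her winning strategies correspond to the sketches.

A violation of (C5)–(C7) is recognised by a nondeterministic Büchi automaton with $2^{O(|\varphi|)}$ states, which reads each announcement together with the next state. It guesses and checks one of the following:

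- the type sequence of the play, and a position at which the type is missing from $T$;
- a thread which follows the play forever and is unfair;
- two threads of one player which follow the play forever and carry different intervals;
- a trail with infinitely many strict steps.

Determinising and complementing this automaton gives a parity game with $Z=(|W|+1)^{2^{O(|\varphi|)}}$ positions and $2^{O(|\varphi|)}$ priorities. It can be solved in the stated time.

Consider the sketch produced by a positional winning strategy, and put $K\mathrel{\hat=}ZE$. If a trail had more than $K$ strict steps, two of them would begin at the same position of the parity game and the same register name. Spoiler could repeat the segment between them forever and so violate (C7). $\dashv$

**Lemma 11** *A sketch whose trails have at most $K$ strict steps each yields a certificate with integer endpoints between $0$ and $(E+1)^{2K+1}$.*

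**Proof:** We first give the registers real values, with $\mathsf{lo}=0$ and $\mathsf{hi}=1$. At $w_I$, space the equivalence classes of the preorder evenly. At $vw$, a register which is equivalent to a register of $v$ inherits its value. The other classes fall into the gaps between neighbouring values of $v$, and we space them evenly within each gap. These values realise all the preorders.

Let $\rho<\rho'$ be registers of $vw$. Let $\sigma$ be a greatest register of $v$ with $\sigma\le\rho$, and $\sigma'$ a least one with $\rho'\le\sigma'$. Identifying registers with their values, we have

$$\rho'-\rho\ \ge\ \frac{\sigma'-\sigma}{E+1}.$$

Indeed, each gap of $v$ inside $[\sigma,\sigma']$ is cut into at most $E+1$ equal pieces, and $[\rho,\rho']$ covers at least one of them. If $\sigma=\rho$ and $\sigma'=\rho'$, the distance does not shrink at all.

Repeating this step back to $w_I$ produces a non-decreasing trail which ends in $\rho$ and a non-increasing trail which ends in $\rho'$. They start at distance at least $1/(E+1)$ and have at most $2K$ strict steps together. Hence $\rho'-\rho\ge(E+1)^{-2K-1}$. The same bound holds for distinct values at $w_I$.

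Now multiply all values by $(E+1)^{2K+1}$ and round down. This preserves all equalities and non-strict inequalities. It also preserves the strict inequalities between registers of the same finite play. Conditions (C1)–(C6) depend on nothing else. $\dashv$

By Lemmata 9–11, a finite solution exists iff a sketch does. In that case there is a regular solution with at most $((E+1)^{2K+1}+1)^2$ objectives per player. This gives the upper bounds in Theorem 3(1).

**Related Work on Order Constraints** Replacing numbers by local preorders, and unbounded chains by infinite ones in regular models, is an established method for temporal logics with integer constraints [DD07, DQ25]. Games over such preorders, and the assignment of values by subdividing gaps, appear in [EFK21]. Lemmata 10 and 11 adapt these ideas. In those works, values belong to states. Here they belong to infinite plays, of which there may be uncountably many, and Lemma 9 provides the passage between the two settings.

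## 7 Lower Bounds for the Decidable Cases

Let $X$ be a finite set, and let $S=X\cup\{*\}$. We modify $M_S$ by splitting $go$ into two states, $0$ and $1$, from each of which the player can move to any state. Both satisfy $go$, only $1$ satisfies a new proposition $in$, and $0$ is initial.

For $s\in X$, let $\hat s$ be the formula $*<s$. At a finite play $v$ which has not stopped, it says that $v\,{*}^\omega<v\,s^\omega$. Any assignment of truth values to the formulas $\hat s$ at these plays is realised by a weak order with two levels. In the two propositions below, $\mathcal K$ is the class of weak orders or that of interval orders.

**Proposition 12** *The existence of a finite $\mathcal K$-solution is 2EXPTIME-hard.*

**Proof:** LTL realisability is 2EXPTIME-hard [PR89, Ros92]. It remains so with one input variable, since the inputs of a round can be sent one at a time, with an additional output marking the rounds.

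Let $\psi$ have the input $in$ and the outputs $X$. Obtain $\hat\psi$ by replacing each $s\in X$ by $\hat s$. Assignments to the formulas $\hat s$ amount to strategies for the outputs. So $\forall(\Box go\Rightarrow\bigcirc\hat\psi)$ has a finite $\mathcal K$-solution iff $\psi$ is realisable. $\dashv$

**Proposition 13** *For every $n\ge1$ there are a CGM with $n+5$ states and a formula of size $O(n^2)$ which has a finite $\mathcal K$-solution on it, but no solution with fewer than $2^{2^{2^n}}$ objectives.*

**Proof:** Let $X=\{a_1,\dots,a_n,b,c\}$. The formula imposes the following at the $go$-positions of all plays.

1. The bits $\hat a_1,\dots,\hat a_n$ spell the position modulo $2^n$, which we call its *address*.
2. The bit $\hat b$ is false until address $0$ occurs for the second time.
3. The bit $\hat c$ holds iff the address is $0$ or $\hat b\wedge\hat c$ held at the previous position.
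4. If the last $go$-position of the play is $2^n$ steps ahead, then $\hat b$ holds there iff exactly one of $\hat b$ and $\hat c$ holds now.
5. Before the first position with address $2^n-1$ and $\hat b\wedge\hat c$, the comparison $(\neg in\wedge\Box go)<(in\wedge\Box go)$ holds.

The last $go$-position is marked by $go\wedge\bigcirc\neg go$. The premise of 4 says that this position has the current address, and that address $0$ occurs exactly once after the current position, up to and including that one. Thus the formula has size $O(n^2)$.

A play can stop at any time. Hence 1–4 say precisely that, along every play which never stops, the $j$th segment of $2^n$ positions spells $j$ modulo $2^{2^n}$ in the bits $\hat b$, with $\hat c$ as the carry. Condition 5 therefore applies exactly at the positions below $L\mathrel{\hat=}2^n\cdot2^{2^n}-1$. It orders the plays $0u0^\omega$, $u\in\{0,1\}^L$, lexicographically. They form a chain of $2^L\ge2^{2^{2^n}}$ elements.

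For a finite solution, use two levels for the plays which stop, so as to realise 1–4. Above these, rank the other plays lexicographically by their states at positions $1,\dots,L$. $\dashv$

This completes the proof of Theorem 3.

## Concluding Remarks

We have determined the Ferrers classes for which one can decide whether a temporal description of preferences is met, in a given game, by finitely many ordered objectives. Numerical payoffs and interval-valued payoffs give a problem of the same complexity as LTL synthesis. Payoffs compared up to a fixed threshold, which give the semiorders, lead to undecidability, and so do arbitrary partial orders.

One variant remains open. Regular objectives become LTL-definable in the product of the game with deterministic parity automata for them, if fresh propositions name the priorities. They need not be so in the original game. On $M_S$, a formula which makes a stored bit alternate forever has a regular solution with two objectives. It has no LTL solution, because an LTL formula cannot distinguish $s_t$ from $s_{t+1}$ for large $t$. We do not know whether the existence of an LTL solution in the original vocabulary is decidable for weak orders or for interval orders.
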